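# A short proof of the stability criteria for multicriteria combinatorial minimin problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Emelichev, Karelkina and Kuzmin (2012) characterized five types of stability of the Pareto and lexicographic sets of a finite combinatorial problem with minimin criteria. We give a short, self-contained proof of their main theorem, the criterion for upper semicontinuity of the Pareto set. It uses only comparisons between matrix entries and yields a simpler equivalent form of the criterion. Their other seven theorems are also proved, with no additional assumptions.

**Keywords:** combinatorial optimization, minimin criteria, Pareto set, lexicographic set, stability, external stability.

## 1. Introduction

The data of an optimization model are seldom known exactly, so one needs to know how the optimal set responds to small errors. For discrete problems this question is studied in two ways (see the bibliography of Greenberg, 1998). Quantitative work measures how large an error may be (see, e.g., Sotskov et al., 1995). Qualitative work describes the instances for which all sufficiently small errors are harmless. Results of the second kind are known, for example, for bottleneck criteria (Emelichev and Gurevsky, 2008; Gurevskii and Emelichev, 2009).

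For minimin criteria, Emelichev and Kuzmin (2008) gave a necessary and sufficient condition for upper semicontinuity of the Pareto set. Emelichev, Karelkina and Kuzmin (2012), cited below as EKK, treated five stability types under both the Pareto and the lexicographic principle. Kuzmin, Nikulin and Mäkelä (2017) obtained stability and quasistability conditions for classes of criteria with certain regularity properties. Our comparison of proofs is with EKK. The other two papers are cited for the results announced in their abstracts, and nothing from them is used.

In this work we reprove Theorems 1–8 of EKK, keeping their numbering. The main one is Theorem 1. The argument is simpler in three respects.

- **Necessity in Theorem 1 is direct.** EKK argue by contradiction and compare a chosen trajectory with all the others in order to show that it becomes efficient. We take any efficient trajectory of the perturbed problem that is at least as good as the chosen one, and read off the criterion from one chain of inequalities. This also avoids a step of their argument that can fail (Example 1).
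- **Sufficiency needs no computation.** Their formula for the perturbed criteria, the estimates based on it and the separate degenerate cases are replaced by the fact that strict inequalities between entries persist.
- **Four further theorems come from one lemma.** Theorems 3 and 5 are immediate from Lemma 1. Theorems 7 and 8 are reduced to it by writing the lexicographic set as an intersection of Pareto sets.

Several ingredients are taken from EKK: the test perturbations, the choice of minimizers in the perturbed matrix, and the use of external stability in Theorem 2. The order-theoretic nature of min and max criteria is folklore, and no novelty is claimed for the intersection formula.

## 2. Definitions and notation

Write $[m]=\{1,\dots,m\}$. Let $A=[a_{ij}]\in\mathbf R^{n\times m}$, where $n\ge1$ and $m\ge2$. Let $T$ be a family of at least two nonempty subsets of $[m]$, called trajectories. The vector $f(t,A)$ to be minimized over $t\in T$ has components
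$$f_i(t,A)=\min_{j\in t}a_{ij},\qquad i\in[n].$$
The minimum is attained on the set
$$N_i(t,A)=\{j\in t:\ a_{ij}=f_i(t,A)\}.$$

Vectors are compared componentwise. A trajectory $s$ *dominates* $t$ if $f(s,A)\le f(t,A)$ and $f(s,A)\ne f(t,A)$. The Pareto set $P(A)$ consists of the undominated, or *efficient*, trajectories. The Slater set $Sl(A)$ consists of those $t$ for which no trajectory is strictly better in every criterion.

Put $L_0(A)=T$, and let $L_i(A)$ be the set of minimizers of $f_i(\cdot,A)$ on $L_{i-1}(A)$. The lexicographic set $L(A)=L_n(A)$ consists of the trajectories whose vector $f(t,A)$ is lexicographically least.

For $M\in\{P,L\}$, let $Z_M(A)$ be the problem of finding $M(A)$. It is called

- $S_1$-stable if $M(B)\subseteq M(A)$,
- $S_2$-stable if $M(B)\cap M(A)\ne\emptyset$,
- $S_3$-stable if $M(B)\supseteq M(A)$,
- $S_4$-stable if $M(B)=M(A)$,

in each case for all matrices $B=[b_{ij}]$ in some neighbourhood of $A$. The *stability kernel* $K_M(A)$ is the set of trajectories that lie in $M(B)$ for all $B$ in some neighbourhood of $A$. The problem is $S_5$-stable if $K_M(A)\neq\emptyset$.

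**Remark 1.** Since $T$ is finite, $S_3$-stability means $K_M(A)=M(A)$. Since the optimal sets are nonempty, $S_1\Rightarrow S_2$ and $S_3\Rightarrow S_5\Rightarrow S_2$. Finally, $S_4$ is the conjunction of $S_1$ and $S_3$.

We say that $B$ *refines* $A$ if $a_{ij}<a_{ik}$ always implies $b_{ij}<b_{ik}$. These are finitely many strict inequalities, so every $B$ close enough to $A$ refines $A$.

**Property 1.** *If $B$ refines $A$, then for all $s,t\in T$ and $i\in[n]$:*

(a) *$f_i(s,A)<f_i(t,A)$ implies $f_i(s,B)<f_i(t,B)$;*

(b) *$N_i(t,B)\subseteq N_i(t,A)$.*

*Proof.* The hypothesis of (a) says that in row $i$ some entry indexed by $s$ is smaller than all entries indexed by $t$. The relation $j\in t\setminus N_i(t,A)$ says that some entry indexed by $t$ is smaller than entry $j$. Both statements pass from $A$ to $B$. ∎

The next property is the familiar external stability of the Pareto set (see, e.g., Ehrgott, 2005).

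**Property 2.** *For every $B$ and $t\in T$ there is $s\in P(B)$ with $f(s,B)\le f(t,B)$.*

*Proof.* Among the trajectories $s$ with $f(s,B)\le f(t,B)$, take one minimizing $\sum_i f_i(s,B)$. ∎

## 3. The problem with the Pareto optimality principle

We say that a trajectory $s$ *covers* a tuple $v=(v_1,\dots,v_n)\in[m]^n$ if, for each $i\in[n]$,
$$v_i\in s\quad\text{or}\quad f_i(s,A)<a_{iv_i}.$$

**Theorem 1.** *For the problem $Z_P(A)$ the following statements are equivalent:*

(i) *the problem is $S_1$-stable;*

(ii) *for every $t\in T$, each tuple $v$ of $n$ elements of $t$ (repetitions allowed) is covered by an efficient trajectory;*

(iii) *for every $t\in Sl(A)$ and every choice of $v_i\in N_i(t,A)$, $i\in[n]$, there is $s\in P(A)$ such that $f(s,A)\le f(t,A)$ and*
$$v_i\in N_i(s,A)\quad\text{whenever}\quad f_i(s,A)=f_i(t,A).$$

Statement (iii) is the criterion of EKK, their formula (2), written in coordinates. Statement (ii) shows that neither the Slater set nor the sets of minimizers are needed to express it.

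*Proof.* (i)⇒(ii). Obtain $B$ by decreasing the $n$ entries $a_{iv_i}$ by an amount $\alpha>0$ so small that $P(B)\subseteq P(A)$. By Property 2 there is $s\in P(B)\subseteq P(A)$ with $f(s,B)\le f(t,B)$. If $v_i\notin s$, then
$$f_i(s,A)=f_i(s,B)\le f_i(t,B)\le b_{iv_i}<a_{iv_i}.$$
So $s$ covers $v$.

(ii)⇒(iii). Let $s\in P(A)$ cover $v$. Either alternative in the definition of covering gives $f_i(s,A)\le a_{iv_i}=f_i(t,A)$. Equality forces $v_i\in s$, and hence $v_i\in N_i(s,A)$.

(iii)⇒(i). Let $B$ refine $A$, let $t\in P(B)$, and choose $v_i\in N_i(t,B)$. By Property 1, $t\in Sl(A)$ and $v_i\in N_i(t,A)$. Take $s$ from (iii).

Where $f_i(s,A)=f_i(t,A)$, we have $v_i\in s$, so $f_i(s,B)\le b_{iv_i}=f_i(t,B)$. Where $f_i(s,A)<f_i(t,A)$, Property 1(a) gives $f_i(s,B)<f_i(t,B)$. Since $t\in P(B)$, no index is of the second kind. Thus $f(t,A)=f(s,A)$, and $t\in P(A)$. ∎

**Theorem 2.** *The problem $Z_P(A)$ is $S_2$-stable for every $A$.*

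*Proof.* Let $B$ refine $A$ and let $t\in P(A)$. Choose $s\in P(B)$ with $f(s,B)\le f(t,B)$. Property 1(a) gives $f(s,A)\le f(t,A)$. These two vectors are therefore equal, and $s\in P(A)$. ∎

Put $Q(t,A)=\{s\in T:\ f(s,A)=f(t,A)\}$.

**Lemma 1.** *A trajectory $t\in P(A)$ belongs to $K_P(A)$ if and only if*
$$N_i(s,A)\subseteq N_i(t,A)\quad\text{for all } s\in Q(t,A),\ i\in[n].\tag{1}$$

*Proof. Necessity.* Suppose that $s\in Q(t,A)$ and $j\in N_i(s,A)\setminus N_i(t,A)$. Then $j\notin t$, because $a_{ij}=f_i(t,A)$. Any decrease of the single entry $a_{ij}$ lowers $f_i(s,\cdot)$ and changes no other criterion value of $s$ or $t$. It thus makes $s$ dominate $t$, so $t\notin K_P(A)$.

*Sufficiency.* Let $B$ refine $A$, and suppose $f(s,B)\le f(t,B)$. By Property 1(a), $f(s,A)\le f(t,A)$, so $s\in Q(t,A)$. By Property 1(b) and (1), $N_i(s,B)\subseteq N_i(s,A)\subseteq t$. Hence $f_i(t,B)\le f_i(s,B)$ for every $i$, and $s$ does not dominate $t$ for $B$. ∎

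By Remark 1, Lemma 1 and Theorem 1 give the next three theorems at once.

**Theorem 3.** *The problem $Z_P(A)$ is $S_3$-stable if and only if (1) holds for every $t\in P(A)$.*

**Theorem 4.** *The problem $Z_P(A)$ is $S_4$-stable if and only if statement (iii) of Theorem 1 holds and (1) holds for every $t\in P(A)$.*

**Theorem 5.** *The problem $Z_P(A)$ is $S_5$-stable if and only if (1) holds for some $t\in P(A)$.*

## 4. The problem with the lexicographic optimality principle

For $t\in L_1(A)$ put $q(t)=\max\{i\in[n]:\ t\in L_i(A)\}$.

**Theorem 6.** *For the problem $Z_L(A)$ the following statements are equivalent:*

(i) *the problem is $S_1$-stable;*

(ii) *the problem is $S_2$-stable;*

(iii) *for every $t\in L_1(A)$ and every choice of $v_i\in N_i(t,A)$, $i\le q(t)$, there is $s\in L(A)$ with $v_i\in N_i(s,A)$ for all $i\le q(t)$.*

*Proof.* (i)⇒(ii). See Remark 1.

(ii)⇒(iii). Obtain $B$ by decreasing the entries $a_{iv_i}$, $i\le q(t)$, by an amount $\alpha>0$ so small that there is $s\in L(A)\cap L(B)$. For $i\le q(t)$ we have $f_i(s,A)=f_i(t,A)=a_{iv_i}$, and therefore
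$$f_i(t,B)\le b_{iv_i}=f_i(s,A)-\alpha\le f_i(s,B).$$
Since $s\in L(B)$, equality holds throughout for all these $i$. Thus $f_i(s,\cdot)$ has decreased, which forces $v_i\in s$. Hence $v_i\in N_i(s,A)$.

(iii)⇒(i). Let $B$ refine $A$ and let $t\in L(B)$. By Property 1(a), $t\in L_1(A)$. Put $q=q(t)$, choose $v_i\in N_i(t,B)\subseteq N_i(t,A)$ for $i\le q$, and take $s$ from (iii). Then $f_i(s,B)\le b_{iv_i}=f_i(t,B)$ for $i\le q$.

If $q<n$, then $f_{q+1}(s,A)<f_{q+1}(t,A)$. This inequality passes to $B$, contrary to $t\in L(B)$. So $q=n$, that is, $t\in L(A)$. ∎

**Lemma 2.** *A trajectory $t\in L(A)$ belongs to $K_L(A)$ if and only if*
$$N_i(s,A)\subseteq N_i(t,A)\quad\text{for all } i\in[n],\ s\in L_i(A).\tag{2}$$

*Proof.* Let $P_k$ denote the Pareto set for the first $k$ criteria. One trajectory is lexicographically better than another exactly when it dominates it in the first $k$ criteria for some $k$. Hence, for every $B$,
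$$L(B)=P_1(B)\cap\dots\cap P_n(B).$$
So $t\in K_L(A)$ if and only if $t$ lies in the kernels of all these $n$ Pareto problems. In the $k$-th problem the set $Q(t,A)$ equals $L_k(A)$. Lemma 1 therefore gives the condition that $N_i(s,A)\subseteq N_i(t,A)$ whenever $i\le k\le n$ and $s\in L_k(A)$. This is (2), since $L_k(A)\subseteq L_i(A)$. ∎

**Theorem 7.** *For the problem $Z_L(A)$ the following statements are equivalent:*

(i) *the problem is $S_3$-stable;*

(ii) *the problem is $S_4$-stable;*

(iii) *condition (2) holds for every $t\in L(A)$.*

*Proof.* Lemma 2 gives (i)⇔(iii). By Remark 1 and Theorem 6, $S_3\Rightarrow S_2\Rightarrow S_1$, which gives (i)⇔(ii). ∎

Lemma 2 also gives the last criterion.

**Theorem 8.** *The problem $Z_L(A)$ is $S_5$-stable if and only if (2) holds for some $t\in L(A)$.*

For the lexicographic problem the five types are thus related by
$$S_4\Leftrightarrow S_3\Rightarrow S_5\Rightarrow S_2\Leftrightarrow S_1.$$

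## 5. Corollaries

The sufficiency proofs used nothing about $B$ except that it refines $A$. This gives the following.

**Corollary 1.** *If $Z_M(A)$ is $S_k$-stable, $k\le4$, then the defining relation between $M(B)$ and $M(A)$ holds for every $B$ refining $A$, however far it is from $A$. Likewise, $K_M(A)\subseteq M(B)$ for every such $B$.*

Fix $\alpha>0$ smaller than every positive difference between two entries in the same row of $A$. For $v\in[m]^n$, let $A^v$ be obtained by decreasing the entries $a_{iv_i}$ by $\alpha$.

**Corollary 2.** *The problem $Z_P(A)$ is $S_1$-stable if and only if $P(A^v)\subseteq P(A)$ for all $v\in[m]^n$.*

*Proof.* Each $A^v$ refines $A$, so necessity follows from Corollary 1. Conversely, these inclusions are all that the proof of (i)⇒(ii) in Theorem 1 requires. ∎

## 6. Examples

The first example shows why the proof of Theorem 1 passes from $t$ to a trajectory supplied by Property 2.

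**Example 1.** Let $T=\{t^1,t^2,t^3\}$, where $t^1=\{1\}$, $t^2=\{1,2\}$, $t^3=\{3\}$, and let
$$A=\begin{pmatrix}0&0&0\\2&1&0\end{pmatrix}.$$
The criterion vectors are $(0,2)$, $(0,1)$, $(0,0)$, so $P(A)=\{t^3\}$ and $Sl(A)=T$. Statement (iii) of Theorem 1 fails for $t=t^1$ and $v=(1,1)$. Hence $Z_P(A)$ is not $S_1$-stable.

For $A^v$ with $0<\alpha<1$ the vectors are $(-\alpha,2-\alpha)$, $(-\alpha,1)$, $(0,0)$. The new efficient trajectory is $t^2$, while $t^1$ remains dominated.

The necessity proof in EKK asserts that the violating trajectory itself, here $t^1$, becomes efficient. It overlooks inefficient trajectories, such as $t^2$, that dominate the violating one. The statement of their theorem is unaffected.

The second example shows that the covering trajectory may have to depend on $v$.

**Example 2.** Let $T=\{t^1,t^2,t^3\}$, where $t^1=\{1,2\}$, $t^2=\{1,3\}$, $t^3=\{2,3\}$, and let
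$$A=\begin{pmatrix}0&0&0\\1&1&0\end{pmatrix}.$$
Then $P(A)=\{t^2,t^3\}$, and each of these trajectories covers its own tuples. A tuple from $t^1$ is covered only by $t^2$, among efficient trajectories, if $v_1=1$, and only by $t^3$ if $v_1=2$. By Theorem 1, $Z_P(A)$ is $S_1$-stable.

On the other hand, $f(t^2,A)=f(t^3,A)$, and neither of the sets $N_1(t^2,A)=\{1,3\}$, $N_1(t^3,A)=\{2,3\}$ contains the other. By Theorem 5 the problem is not $S_5$-stable.

## 7. Conclusions

All eight theorems of EKK follow from two elementary facts: strict inequalities between entries survive small perturbations, and a finite Pareto set is externally stable. Applying the second fact to the perturbed problem reduces necessity in the main theorem to one chain of inequalities, and turns the criterion into a covering condition. The proofs also show that, for a fixed family $T$, each stability type depends only on how the entries are ordered within the rows of $A$.

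## References

Ehrgott, M. (2005) *Multicriteria Optimization.* Second edition. Springer, Berlin.

Emelichev, V.A. and Gurevsky, E. (2008) On stability kernel of a multicriteria combinatorial minimax problem. *Diskretnyi Analiz i Issledovanie Operatsii* **15** (5), 6–19.

Emelichev, V.A., Karelkina, O.V. and Kuzmin, K.G. (2012) Qualitative stability analysis of multicriteria combinatorial minimin problems. *Control and Cybernetics* **41** (1).

Emelichev, V.A. and Kuzmin, K.G. (2008) On stability of a vector combinatorial problem with MINMIN criteria. *Discrete Mathematics and Applications* **18** (6), 557–562.

Greenberg, H.J. (1998) An annotated bibliography for post-solution analysis in mixed integer and combinatorial optimization. In: D.L. Woodruff, ed., *Advances in Computational and Stochastic Optimization, Logic Programming and Heuristic Search.* Kluwer, Boston, 97–148.

Gurevskii, E.E. and Emelichev, V.A. (2009) On five types of stability of the lexicographic variant of the combinatorial bottleneck problem. *Discrete Mathematics and Applications* **19** (4), 337–348.

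Kuzmin, K.G., Nikulin, Yu.V. and Mäkelä, M.M. (2017) On necessary and sufficient conditions for stability and quasistability in combinatorial multicriteria optimization. *Control and Cybernetics* **46** (4), 361–382.

Sotskov, Yu.N., Leontev, V.K. and Gordeev, E.N. (1995) Some concepts of stability analysis in combinatorial optimization. *Discrete Applied Mathematics* **58** (2), 169–190.
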